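\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{assmp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A short proof of two robust goal-reaching theorems\\ with background risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chi, Xu and Zhuang maximize the worst-case probability of reaching a goal when a background risk has a known distribution but an unknown dependence on the other risks. They prove that a digital payoff is optimal in a complete market with an atomless pricing kernel, and that a single layer is optimal among incentive-compatible reinsurance contracts for a bounded loss under a distortion premium. In this paper, we give a short, self-contained proof of both theorems. In each model, a pointwise inequality and a cyclic shift of a uniform variable bound the value of every feasible decision, and the union bound shows that the proposed solution attains this value. The distribution function of the background risk need not be continuous. For the reinsurance problem, the same argument yields a minimax identity.

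\bigskip
\noindent{\bf Keywords:} Background risk; Coupling; Dependence uncertainty; Goal-reaching; Layer reinsurance
\end{abstract}

\section{Introduction}

An investor with a wealth target and an insurer with a solvency requirement both wish to end above a given level with the largest possible probability. With a single source of risk, this problem is well understood. In a complete market the investor should buy a digital option \citep{Browne1999,FL1999,HZ2011}. The insurer's problem is studied by \citet{GZ2004}, and \citet{AY2020} obtain a deductible contract with an upper limit under a distortion premium.

\citet{CXZ2022} add a background risk of which only the marginal distribution is known, and evaluate each decision under the least favorable dependence. Their main result is that the solutions keep their shape. It consists of their Theorem~2.2 on portfolio selection and their Theorem~3.6 on reinsurance.\footnote{Numbers of results in that paper refer to its arXiv version.} Both proofs begin with an exact formula for the worst-case probability of an arbitrary decision, obtained through six auxiliary results (Lemma~A.1 and B.1--B.5). For the investor, this formula is rewritten in terms of quantiles and combined with a cited reduction to anti-comonotonic payoffs. For the insurer, the premium is fixed, a constrained problem is solved in two cases, and the premium is then released through a sequence of equivalent problems. We know of no other proof of these theorems.

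The exact formula is the bound of \citet{Makarov1981} and \citet{Ruschendorf1982}; see also \citet{FNS1987}. One could shorten the above proofs by quoting it, as \citet{BHLW2025} do in a related value-at-risk problem, but this only moves the work elsewhere. Moreover, for a non-strict inequality such as ours the bound need not be attained, and \citet[Theorem~13]{ZR2024} derive its sharpness from the strict version by a further limiting argument.

In this paper, we prove both theorems by direct verification. Let $W$ be the wealth before the background risk, let $F_1$ be the distribution function of the goal plus the background risk, and let $v$ be the claimed optimal value. The proof rests on the observation that, in both models, every feasible $W$ satisfies
\begin{equation}\label{key}
F_1(W)\leq U+v\quad\text{almost surely, for some uniform random variable }U.
\end{equation}
Give the background risk the rank $U+s$ modulo $1$, where $s>v$. The goal is then missed unless this rank wraps around, which happens with probability $s$. So no decision does better than $v$, and the union bound shows that the claimed solution achieves $v$.

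This removes the exact evaluation of arbitrary decisions, the passage between strict and non-strict inequalities, the anti-comonotonic reduction, and the whole fixed-premium analysis. It also gives slightly more. The continuity assumption on the background risk is dropped, the scalar reinsurance problem is shown to have a solution, and the supremum and infimum in the reinsurance problem can be exchanged.

The individual tools are known. Shifted ranks are the classical extremal couplings for the Makarov--R\"uschendorf bound, and they appear in Appendix~B of \citet{CXZ2022}. The Neyman--Pearson comparison is the basis of quantile hedging \citep{FL1999}. The comparison of a contract with a layer is in \citet{CT2013} and is also used by \citet{CXZ2022}. Choosing the cheaper of retaining and ceding each unit of loss is the idea of \citet{Assa2015} and \citet{ZWTA2016}. Our contribution is to combine these tools through \eqref{key}, and we prove each of them in the form needed.

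Section~\ref{sec:portfolio} contains the coupling lemma and the portfolio theorem. Section~\ref{sec:reinsurance} treats reinsurance, and Section~\ref{sec:conclusion} concludes. For completeness, the appendix proves a textbook fact about ranks.

\subsubsection*{Notation}
As in \citet{CXZ2022}, all random variables are defined on an atomless probability space $(\Omega,\mathbb{F},\PP)$. Monotonicity is meant in the weak sense, and ``uniform'' refers to $(0,1)$ unless another interval is named. We write $F_W$ for the distribution function of $W$. For a distribution function $F$, put $F(\infty)=1$ and $F^{-1}(t)=\inf\{x:F(x)\geq t\}$ for $t\in(0,1]$. Then
\begin{equation}\label{galois}
F^{-1}(t)\leq x\iff t\leq F(x),
\end{equation}
so $F^{-1}(U)\sim F$ for uniform $U$. A \emph{rank} of $W$ is a uniform variable $Z$ with $W=F_W^{-1}(Z)$ almost surely. Every real random variable has one (Lemma~\ref{lem:rank}).

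The goal is a constant $\xi$, and the background risk $Y$ has an arbitrary distribution function $F_0$ on $\R$. For a real random variable $W$, set
\[
J(W):=\inf_{Y\sim F_0}\PP(W-Y\geq\xi),\qquad\text{and let}\qquad F_1(x):=F_0(x-\xi).
\]

\section{Portfolio selection}\label{sec:portfolio}

\subsection{Model setting}
An investor with endowment $x_0>0$ trades in a complete market with terminal information $\mathcal{F}_T\subset\mathbb{F}$ and pricing kernel $\rho$. We use only that $\rho$ is $\mathcal{F}_T$-measurable, takes values in $(0,\infty)$, and satisfies the following condition, which is Assumption~2.3 of \citet{CXZ2022}.

\begin{assmp}\label{ass:rho}
$F_\rho$ is continuous.
\end{assmp}

The investor chooses a terminal payoff $X$ to solve
\begin{equation}\label{P}
\sup_X\ J(X)\qquad\text{s.t.}\quad \EE[\rho X]\leq x_0,\quad X\geq0,\quad X\text{ is $\mathcal{F}_T$-measurable}.
\end{equation}
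Theorem~2.2 of \citet{CXZ2022} also solves the quantile version
\begin{equation}\label{Q}
\sup_{G\in\mathbb{G}}\ \sup_{t\in(0,1]}\big(F_1(G(t))-t\big)\qquad\text{s.t.}\quad\int_0^1G(s)F_\rho^{-1}(1-s)\dd s\leq x_0,
\end{equation}
where $\mathbb{G}$ consists of the increasing, left continuous functions from $(0,1]$ to $[0,\infty]$. We do not need \eqref{Q} to solve \eqref{P}, but include it so as to recover the full statement.

\subsection{Optimal solutions}
The next lemma is all that we need to know about $J$, both here and in Section~\ref{sec:reinsurance}.

\begin{lemma}\label{lem:coupling}
Let $W$ be a real random variable.
\begin{enumerate}
\item[(i)] If $W\geq c$ on an event $A$, where $c\in\R$, then $J(W)\geq F_1(c)-\PP(A^c)$.
\item[(ii)] If $F_1(W)\leq U+v$ almost surely, where $U$ is uniform and $v\geq0$, then $J(W)\leq v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For every $Y\sim F_0$, the goal is reached on $\{Y\leq c-\xi\}\cap A$, and this event has probability at least $F_1(c)-\PP(A^c)$.

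(ii) We may assume $v<1$. For $s\in(v,1)$, the fractional part $V_s$ of $U+s$ is uniform, so $Y_s:=F_0^{-1}(V_s)\sim F_0$. By \eqref{galois}, $W-Y_s\geq\xi$ is equivalent to $V_s\leq F_1(W)$. This fails almost surely on $\{U<1-s\}$, where $V_s=U+s>U+v$. Hence
\begin{equation}\label{shift}
\PP(W-Y_s\geq\xi)\leq s.
\end{equation}
Letting $s\downarrow v$ gives the claim.
\end{proof}

For $r\in[0,1)$, define
\[
\Lambda(r):=\int_r^1F_\rho^{-1}(1-s)\dd s,\qquad
\kappa(r):=\frac{x_0}{\Lambda(r)},\qquad
A_r:=\{\rho\leq F_\rho^{-1}(1-r)\}.
\]
Here $\Lambda(r)$ is positive, and it is finite for $r>0$. If $\Lambda(0)=\EE[\rho]$ is infinite, we read $\kappa(0)=0$. In either case $\kappa$ is continuous on $[0,1)$, by monotone convergence at $0$. Under Assumption~\ref{ass:rho}, $F_\rho^{-1}$ is strictly increasing, so $A_r=\{Z\leq1-r\}$ almost surely for a rank $Z$ of $\rho$. Therefore
\begin{equation}\label{Ar}
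\PP(A_r)=1-r,\qquad \EE[\rho\ind_{A_r}]=\Lambda(r).
\end{equation}

\begin{thm}\label{thm:portfolio}
Under Assumption~\ref{ass:rho}, the function $r\mapsto F_1(\kappa(r))-r$ attains its supremum $v$ over $[0,1)$. Let $r^*$ be any maximizer and $\kappa^*=\kappa(r^*)$. Then
\[
X^*=\kappa^*\ind_{\{\rho\leq F_\rho^{-1}(1-r^*)\}}\qquad\text{and}\qquad G^*(t)=\kappa^*\ind_{\{t>r^*\}}
\]
solve Problems \eqref{P} and \eqref{Q}, respectively, and both problems have optimal value $v$.
\end{thm}

\begin{proof}
The function is nonnegative at $0$, so $v\geq0$, and $0$ is a maximizer if $v=0$. If $v>0$, we may restrict $r$ to $[0,1-v/2]$, because the function is at most $1-r$. It attains its supremum there, since $F_1$ is upper semicontinuous and $\kappa$ is continuous.

By \eqref{Ar}, $X^*$ is feasible, and Lemma~\ref{lem:coupling}(i) gives $J(X^*)\geq F_1(\kappa^*)-r^*=v$.

Now let $X$ be feasible and $t\in(0,1)$. The event $B=\{X\geq F_X^{-1}(t)\}$ has probability at least $1-t=\PP(A_t)$. Taking expectations in
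\[
\big(\rho-F_\rho^{-1}(1-t)\big)\big(\ind_B-\ind_{A_t}\big)\geq0
\]
gives $\EE[\rho\ind_B]\geq\Lambda(t)$. Hence $x_0\geq\EE[\rho X\ind_B]\geq F_X^{-1}(t)\Lambda(t)$, that is, $F_X^{-1}(t)\leq\kappa(t)$. For a rank $U$ of $X$, it follows that
\[
F_1(X)\leq F_1(\kappa(U))\leq U+v\quad\text{almost surely}.
\]
By Lemma~\ref{lem:coupling}(ii), $J(X)\leq v$. This solves Problem \eqref{P}.

Finally, if $G$ is feasible for \eqref{Q}, its monotonicity gives $G(t)\Lambda(t)\leq x_0$ for $t\in(0,1)$. So $F_1(G(t))-t\leq v$ for these $t$, and trivially for $t=1$. The function $G^*$ is feasible, and $F_1(G^*(t))-t\to v$ as $t\downarrow r^*$.
\end{proof}

\begin{remark}
For continuous $F_0$, this is Theorem~2.2 of \citet{CXZ2022}. The optimal payoff need not be unique. For instance, if $F_1(c)=1$ for some $0\leq c<\kappa(0)$, then every feasible $X\geq c$ is optimal.
\end{remark}

\section{Optimal reinsurance design}\label{sec:reinsurance}

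\subsection{Model setting}
In this section $X\geq0$ is a given insurable loss. As in \citet{CXZ2022}, its essential supremum $M$ is finite. An insurer with initial wealth $w_0$ chooses a ceded loss function from the incentive-compatible class
\[
\mathcal{I}:=\big\{I:\ I(0)=0,\ \ 0\leq I(y)-I(x)\leq y-x\ \text{ for }0\leq x\leq y\big\}
\]
and pays the distortion premium
\[
\pi^g(I(X)):=(1+\varrho)\int_0^\infty g\big(\PP(I(X)>u)\big)\dd u.
\]
Here $\varrho\geq0$, and $g:[0,1]\to[0,1]$ is increasing with $g(0)=0$ and $g(1)=1$. When the loss equals $x$, the insurer's total cost is
\[
L_I(x):=x-I(x)+\pi^g(I(X)),
\]
which is increasing in $x$. The problem is
\begin{equation}\label{R}
\sup_{I\in\mathcal{I}}\ J\big(w_0-L_I(X)\big)
=\sup_{I\in\mathcal{I}}\ \inf_{Y\sim F_0}\PP\big(w_0-L_I(X)-Y\geq\xi\big).
\end{equation}

Put
\[
h(t):=(1+\varrho)\,g\big(\PP(X>t)\big),\qquad z_0:=\sup\{t\in\R:h(t)\geq1\}.
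\]
The function $h$ is decreasing, is at least $1$ for $t<0$, and vanishes for $t\geq M$. Thus $z_0\in[0,M]$. For $0\leq z\leq y$, the \emph{layer} from $z$ to $y$ is the contract
\[
I_{z,y}(x):=\min\{(x-z)_+,\,y-z\}.
\]
Since $\PP(I_{z,y}(X)>u)$ equals $\PP(X>z+u)$ for $0\leq u<y-z$ and vanishes for $u\geq y-z$, its premium is $\int_z^yh(t)\dd t$.

\subsection{Optimal contracts with background risk}
We first find the least total cost at a single loss level.

\begin{lemma}\label{lem:cost}
For all $I\in\mathcal{I}$ and $y\in[0,M]$,
\[
L_I(y)\geq C(y):=\int_0^y\min\{1,h(t)\}\dd t.
\]
For $z=\min\{y,z_0\}$, we have $L_{I_{z,y}}(y)=z+\int_z^yh(t)\dd t=C(y)$.
\end{lemma}

\begin{proof}
Let $a=y-I(y)\in[0,y]$. The definition of $\mathcal{I}$ gives $I(x)\geq(x-a)_+$ for $x\leq y$ and $I(x)\geq y-a$ for $x\geq y$. So $I\geq I_{a,y}$, and since the premium is monotone,
\[
L_I(y)=a+\pi^g(I(X))\geq\int_0^a1\dd t+\int_a^yh(t)\dd t\geq C(y).
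\]
The second claim holds because $h\geq1$ on $(0,z)$ and $h<1$ on $(z,y)$.
\end{proof}

Following \citet{CXZ2022}, define
\[
K(z,y):=F_X(y)+F_0\Big(w_0-\xi-z-\int_z^yh(t)\dd t\Big)
\]
and consider the scalar problem
\begin{equation}\label{S}
\sup_{0\leq y\leq M}K\big(\min\{y,z_0\},y\big).
\end{equation}

\begin{thm}\label{thm:reinsurance}
Problem \eqref{S} has a solution. Let $y^*$ be any solution and $z^*=\min\{y^*,z_0\}$. Then $I^*=I_{z^*,y^*}$ solves Problem \eqref{R}, whose optimal value is $v=K(z^*,y^*)-1$. In particular, if the optimal value of \eqref{S} is $1$, then every contract has objective value $0$ in \eqref{R}.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:cost}, the objective of \eqref{S} is $F_X(y)+F_1(w_0-C(y))$. It is upper semicontinuous, so it attains its maximum $1+v$ on $[0,M]$. Taking $y=M$ shows that $v\geq0$.

On $\{X\leq y^*\}$ we have $L_{I^*}(X)\leq L_{I^*}(y^*)=C(y^*)$. Lemma~\ref{lem:coupling}(i) therefore gives
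\[
J\big(w_0-L_{I^*}(X)\big)\geq F_1\big(w_0-C(y^*)\big)-\big(1-F_X(y^*)\big)=v.
\]

Conversely, let $Z$ be a rank of $X$, so that $F_X(X)\geq Z$ by \eqref{galois}. For every $I\in\mathcal{I}$, Lemma~\ref{lem:cost} and the definition of $v$ give, almost surely,
\begin{equation}\label{chain}
F_1\big(w_0-L_I(X)\big)\leq F_1\big(w_0-C(X)\big)\leq1+v-F_X(X)\leq(1-Z)+v.
\end{equation}
Lemma~\ref{lem:coupling}(ii) with $U=1-Z$ yields $J(w_0-L_I(X))\leq v$. The last assertion is the case $v=0$.
\end{proof}

Theorem~\ref{thm:reinsurance} contains Theorem~3.6 of \citet{CXZ2022}. The uniform variable in \eqref{chain} is the same for all contracts, which has the following consequence.

\begin{coro}
In the setting of Theorem~\ref{thm:reinsurance},
\[
\inf_{Y\sim F_0}\ \sup_{I\in\mathcal{I}}\PP\big(w_0-L_I(X)-Y\geq\xi\big)
=\max_{I\in\mathcal{I}}\ \inf_{Y\sim F_0}\PP\big(w_0-L_I(X)-Y\geq\xi\big).
\]
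\end{coro}

\begin{proof}
The left side is at least the right side, which equals $v$, so we may assume $v<1$. For $s\in(v,1)$, the variable $Y_s$ built from $U=1-Z$ does not depend on $I$. By \eqref{chain} and \eqref{shift}, the left side is at most $s$. Let $s\downarrow v$.
\end{proof}

Thus learning the dependence before choosing the contract would not raise the insurer's guaranteed value. For concave expected utility, \citet[Proposition~2.6]{FX2026} obtain a related result by rearrangement: one coupling is least favorable for all contracts.

\begin{remark}
Lemma~\ref{lem:cost} also solves the problems with no background risk and with a comonotonic one, treated in Section~3.2 and Appendix~C of \citet{CXZ2022}. Suppose $Y=\varphi(X)$, where $\varphi$ is continuous and increasing with $\varphi(0)\leq w_0-\xi$. Let $b$ be the largest $y\in[0,M]$ such that $\varphi(y)+C(y)\leq w_0-\xi$. Every contract misses the goal almost surely on $\{X>b\}$, while the layer from $\min\{b,z_0\}$ to $b$ reaches it on $\{X\leq b\}$. This layer is therefore optimal, with value $F_X(b)$.
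\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have derived the portfolio and reinsurance theorems of \citet{CXZ2022} from the inequality \eqref{key}, in their original models and for any distribution of the background risk. For the investor, the inequality comes from the price of the cheapest event of a given probability. For the insurer, it comes from the least total cost at a given loss. The upper bound requires the shifted couplings to be admissible, so the argument does not cover models with partial information on the dependence.

\section*{Appendix}
\appendix
\section{A technical result}
The following fact is standard, and \citet{CXZ2022} use it without proof. The construction is the distributional transform \citep[see][]{Ruschendorf2009}. We assume only that every atomless probability space carries a uniform random variable \citep[Appendix~A.3]{FS2016}.

\begin{lemma}\label{lem:rank}
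Every real random variable $W$ on an atomless probability space has a rank.
\end{lemma}

\begin{proof}
Write $F=F_W$. Each of the countably many events $\{W=a\}$ of positive probability is atomless under its conditional probability. On such an event, let $Z$ be conditionally uniform on $(F(a-),F(a))$. Elsewhere let $Z=F(W)$. Then $F(W-)\leq Z\leq F(W)$.

For $t\in(0,1)$ and $q=F^{-1}(t)$, we have $Z<t$ on $\{W<q\}$ and $Z\geq t$ on $\{W>q\}$, while $\PP(W=q,\,Z<t)=t-F(q-)$. Hence $\PP(Z<t)=t$, so $Z$ is uniform. Finally, $F^{-1}(Z)\leq W$ by \eqref{galois}. The two sides have the same distribution, so they agree almost surely.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Angoshtari and Young(2020)]{AY2020}
Angoshtari, B. and Young, V.R. (2020). Optimal insurance to minimize the probability of ruin: Inverse survival function formulation. arXiv:2012.03798.

\bibitem[Assa(2015)]{Assa2015}
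Assa, H. (2015). On optimal reinsurance policy with distortion risk measures and premiums. \emph{Insurance: Mathematics and Economics} 61, 70--75.

\bibitem[Boonen et~al.(2025)]{BHLW2025}
Boonen, T.J., Han, X., Liu, P. and Wang, J. (2025). Pareto-optimal reinsurance under dependence uncertainty. arXiv:2512.11430.

\bibitem[Browne(1999)]{Browne1999}
Browne, S. (1999). Reaching goals by a deadline: Digital options and continuous-time active portfolio management. \emph{Advances in Applied Probability} 31, 551--577.

\bibitem[Chi and Tan(2013)]{CT2013}
Chi, Y. and Tan, K.S. (2013). Optimal reinsurance with general premium principles. \emph{Insurance: Mathematics and Economics} 52, 180--189.

\bibitem[Chi et~al.(2022)]{CXZ2022}
Chi, Y., Xu, Z.Q. and Zhuang, S.C. (2022). Distributionally robust goal-reaching optimization in the presence of background risk. \emph{North American Actuarial Journal} 26, 351--382. arXiv:2108.04464.

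\bibitem[Fan and Xu(2026)]{FX2026}
Fan, J. and Xu, Z.Q. (2026). Optimal insurance design with an intractable claim under dependence ambiguity. arXiv:2612.28862.

\bibitem[F\"ollmer and Leukert(1999)]{FL1999}
F\"ollmer, H. and Leukert, P. (1999). Quantile hedging. \emph{Finance and Stochastics} 3, 251--273.

\bibitem[F\"ollmer and Schied(2016)]{FS2016}
F\"ollmer, H. and Schied, A. (2016). \emph{Stochastic Finance: An Introduction in Discrete Time}, 4th edition. De Gruyter, Berlin.

\bibitem[Frank et~al.(1987)]{FNS1987}
Frank, M.J., Nelsen, R.B. and Schweizer, B. (1987). Best-possible bounds for the distribution of a sum---a problem of Kolmogorov. \emph{Probability Theory and Related Fields} 74, 199--211.

\bibitem[Gajek and Zagrodny(2004)]{GZ2004}
Gajek, L. and Zagrodny, D. (2004). Reinsurance arrangements maximizing insurer's survival probability. \emph{Journal of Risk and Insurance} 71, 421--435.

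\bibitem[He and Zhou(2011)]{HZ2011}
He, X.D. and Zhou, X.Y. (2011). Portfolio choice via quantiles. \emph{Mathematical Finance} 21, 203--231.

\bibitem[Makarov(1981)]{Makarov1981}
Makarov, G.D. (1981). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. \emph{Theory of Probability and Its Applications} 26, 803--806.

\bibitem[R\"uschendorf(1982)]{Ruschendorf1982}
R\"uschendorf, L. (1982). Random variables with maximum sums. \emph{Advances in Applied Probability} 14, 623--632.

\bibitem[R\"uschendorf(2009)]{Ruschendorf2009}
R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference} 139, 3921--3927.

\bibitem[Zhang and Richardson(2024)]{ZR2024}
Zhang, Z. and Richardson, T.S. (2024). Bounds on the distribution of a sum of two random variables: Revisiting a problem of Kolmogorov with application to individual treatment effects. arXiv:2405.08806, version of March 2025.

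\bibitem[Zhuang et~al.(2016)]{ZWTA2016}
Zhuang, S.C., Weng, C., Tan, K.S. and Assa, H. (2016). Marginal indemnification function formulation for optimal reinsurance. \emph{Insurance: Mathematics and Economics} 67, 65--76.

\end{thebibliography}

\end{document}
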